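# Learning a polytope from uniform or log-concave samples in quasi-polynomial time by finding its bounding hyperplanes - Technical Report

Claude

*Autonomous unpublished manuscript*

***Abstract*—Geometric methods for Independent Component Analysis (ICA) recover the mixing from the hyperplanes that bound the data. We show that such hyperplanes can be found without an initial estimate and without independence. Let $K\subseteq\mathbb R^d$ be an intersection of at most $m$ half-spaces, and let independent noise-free samples be drawn from an unknown log-concave measure $\nu$ restricted to $K$. We give an algorithm which returns, with probability $1-\delta$, a polytope $\hat K$ with $\nu(K\triangle\hat K)\le\epsilon\,\nu(K)$. It uses $\exp(\log^{\mathcal O(1)}(dm/\epsilon\delta))$ samples and real arithmetic operations. In particular, every polytope with polynomially many facets can be learned from uniform samples in quasi-polynomial time, and so can every intersection of polynomially many half-spaces under any log-concave density. If $\nu$ is unknown and only points of $K$ are seen, no statistical query algorithm is polynomial in $d$ and $1/\epsilon$. For uniform samples, polynomial time remains open.**

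***Index Terms*—bounding hyperplane, polytope learning, intersection of half-spaces, log-concave measure, cumulant tensor, independent component analysis**

## I. Introduction

Suppose that points are drawn independently and uniformly from an unknown polytope $K\subset\mathbb R^d$ with $m$ facets. The task is to find a set which differs from $K$ by at most an $\epsilon$-fraction of its volume. If $K$ is a parallelepiped, this is ICA with uniform sources, and the facet normals are the rows of the demixing matrix. Polynomial-time algorithms are known for parallelepipeds [2] [3] and for simplices [4]. They rely on an underlying product structure, which a general polytope lacks. For general polytopes polynomially many samples suffice, but the existence of an efficient algorithm is a question that goes back to [2]; see the discussions in [4] [5]. Some limit on $m$ is needed, since arbitrary convex bodies require $2^{\Omega(\sqrt d)}$ samples [5].

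A closely related task is to learn an intersection of $m$ half-spaces from labelled examples. Under a log-concave distribution, with hyperplanes through its mean, the algorithm of [6] takes time exponential in the rank of the normals. Under the Gaussian distribution, time $d^{\mathcal O(\log m/\epsilon^2)}$ suffices [7], and the dependence on $d$ can be made polynomial [8]. These Gaussian bounds are exponential in $m$ or in a power of $1/\epsilon$. Learning from positive examples has been treated for truncated Gaussians [9] and with the help of a reference distribution [10]. The recent bounds of [11] assume a margin.

The report [1] studies an ICA algorithm that fits optimally bounding hyperplanes to the data. It examines their accuracy for the cube, on the condition that the iteration has reached the global optimum, and leaves global convergence open. We address the question behind this condition: *can the bounding hyperplanes of a high-dimensional distribution be found efficiently from scratch?* Using a different algorithm, we show that for every log-concave distribution this is possible in quasi-polynomial time, for all hyperplanes with non-negligible mass close to them (Theorem III.5).

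Both learning tasks can then be solved, with failure probability $\delta$, in

$$\exp\big(C\log^{39}(dm/\epsilon\delta)\big)\tag{1}$$

real arithmetic operations, where $C$ is a universal constant (Theorem III.6 and its corollaries). The samples must be independent and noise-free. Nothing is assumed about the position or the rank of the hyperplanes. To our knowledge no quasi-polynomial bound was known for either task, and the joint dependence on $m$ and $\epsilon$ is new even for the Gaussian distribution. The exponent 39 has not been optimized, and the algorithm is not meant for practical use.

Several ingredients have precedents.

- The one deep result used for the upper bound is Klartag's estimate of the Poincaré constant [12].
- Iterating a Poincaré inequality on polynomials is a known device, see [13], and we claim no novelty for Lemma III.1.
- Lemma III.2 is a quantitative relative of Marcinkiewicz's theorem that only Gaussian laws have finitely many nonzero cumulants [14].
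- The idea of waiting for Gaussian vectors to have an unusually large overlap with a hidden direction comes from tensor decomposition [15].
- Conditioning is alternated with moment computations in [16], for one half-space under a Gaussian distribution.

Section II describes the algorithm and the role of each statement. Section III contains the results and their proofs, with three supporting arguments deferred to the appendix. Section IV concludes.

## II. Algorithm and its relation to the statements

Let $\mu$ be the law of a sample point $X$. Its *normalized cumulant tensors* are the symmetric tensors $U_k$ defined, for $\theta$ near zero, by

$$\log \mathrm E\,e^{\theta^TX}=\sum_{k\ge1}\langle U_k,\theta^{\otimes k}\rangle .$$

To *whiten* with respect to a set of points means to apply $x\mapsto\hat\Sigma^{-1/2}(x-\bar x)$, where $\bar x$ and $\hat\Sigma$ are their empirical mean and covariance. We count operations on real numbers. A uniform or Gaussian random number has unit cost, and a symmetric eigendecomposition has polynomial cost.

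The first three procedures depend on a single integer parameter $L$.

**Batch from a convex set $Q$.** Draw $\lceil\exp(L^{23})\rceil$ fresh samples and keep the first $\lceil\exp(L^8)\rceil$ that lie in $Q$.

**Cut of $Q$.**

1. Take a batch from $Q$, with mean $\bar x$ and covariance $\hat\Sigma$.
2. Choose $k$ uniformly in $\{2,\dots,L^6\}$. Compute the normalized cumulant tensor $\hat U_k$ of the empirical distribution of the whitened batch.
3. Draw independent standard Gaussian vectors $g_1,\dots,g_{k-1}$ and set
$$v=\hat U_k(g_1,\dots,g_{k-1},\cdot)\in\mathbb R^d,\qquad Y(x)=\frac{v^T\hat\Sigma^{-1/2}(x-\bar x)}{\|v\|}.$$
4. Choose $t$ uniformly in $[-L,L]$. According to a fair coin, replace $Q$ by $Q\cap\{Y\ge t\}$ or by $Q\cap\{Y\le t\}$.

**Trial.**

1. Choose $T$ uniformly in $\{0,\dots,3L^{21}\}$. Starting from $Q=\mathbb R^d$, perform $T$ cuts.
2. Take one more batch from $Q$. Let $V$ be spanned by eigenvectors for the $r=\min(d,L^{23})$ smallest eigenvalues of its covariance matrix.
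3. Choose $(\hat a,\hat c)$ uniformly in the ball of radius $4L$ about the origin of $V\times\mathbb R$. Output $\hat\ell(x)=\hat a^Tx+\hat c$.

A trial ends without output if a batch is incomplete, a matrix to be inverted is singular, or $v=0$. For large $L\ge\log d$, it costs at most $\exp(L^{24})$ operations.

**Learner.** Let $B=\max(B_0,dm/\epsilon\delta)$, where $B_0$ is a large universal constant, and let $L=\lceil11\log B\rceil$.

1. Whiten with respect to $\lceil B^4\rceil$ samples, and use these coordinates from now on. Put $H=[-B,B]^d$.
2. Run $J=\lceil\exp(L^{39})\log(3m/\delta)\rceil$ independent trials. Each output $\hat\ell$ gives a *candidate* $h=\hat\ell+B^{-3}$.
3. Draw $\lceil(8J/\epsilon)\log(3J/\delta)\rceil$ fresh samples. Discard every candidate that is negative at one of these samples lying in $H$.
4. Return $\hat K=\{x\in H: h(x)\ge0\text{ for all remaining candidates }h\}$.

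The analysis plays two facts against each other. Log-concavity keeps every cumulant tensor small in Frobenius norm (Lemma III.1), whereas a bounding hyperplane makes one of them large in the direction of its normal (Lemma III.2). A random contraction of that tensor therefore has a quasi-polynomial chance of correlating with the normal (Lemma III.3).

Cutting along this contraction reduces the average variance of the distance to the hyperplane, and it preserves log-concavity, so the argument can be repeated (Lemma III.4). After polylogarithmically many successful cuts, the remaining data are almost flat in the normal direction. They can be flat in only few directions, so the normal can then be guessed (Theorem III.5). Finally, hyperplanes with very little mass near them may be ignored (Theorem III.6).

## III. Main results

Throughout, $d\ge2$, and $C$ denotes universal constants. The integer $L$ satisfies $L\ge\max(L_0,\log d)$, where the universal constant $L_0$ is large enough for all numerical estimates below.

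For vectors and tensors, $\|\cdot\|$ is the Euclidean norm of the array of entries. For an affine function $\ell(x)=a^Tx+c$ we put $\|\ell\|=\|(a,c)\|$. A measure is called log-concave if it has a log-concave density $\mathbb R^d\to[0,\infty)$; it need not be finite. A law is *isotropic* if it has mean zero and covariance $I$. It is in *standard position* if its mean has norm at most one and its covariance lies between $I/2$ and $2I$. We write $\mu_Q$ for $\mu$ conditioned on $Q$.

We use four known facts. The first three are in [17, Section 5], and the fourth is from [12].

- **(F1)** Marginals of log-concave functions are log-concave. So are their restrictions to convex sets.
- **(F2)** A real log-concave variable $Z$ of variance one has density at most one, and $P(|Z-\mathrm EZ|\ge t)\le e^{1-t}$.
- **(F3)** An isotropic log-concave density on $\mathbb R^r$ is at most $2^{8r}r^{r/2}$. Hence one with covariance at least $I/2$ is at most $(2^{17}r)^{r/2}$.
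- **(F4)** If $X$ is isotropic and log-concave in $\mathbb R^d$, then $\operatorname{Var}F(X)\le C\log d\cdot\mathrm E\|\nabla F(X)\|^2$ for all polynomials $F$.

**Definition** Let $0<\tau\le1$. An affine function $\ell$ is *$(L,\tau)$-bounding* for a log-concave law $\mu$ if

$$\operatorname{Var}\ell(X)=1,\qquad \ell(X)\ge0\ \text{ a.s.},\qquad P(\ell(X)\le\tau)\ge e^{-L}.$$

By (F2), this implies $\tau\ge e^{-L}$ and $\mathrm E\,\ell(X)\le L+2$.

**Lemma III.1.** For an isotropic log-concave law and every $k\ge2$,

$$\|U_k\|\le\sqrt d\,L^k .$$

**Proof** Define polynomials $A_j$, with values in the symmetric tensors of order $j$, by

$$\frac{e^{\theta^Tx}}{\mathrm E\,e^{\theta^TX}}=\sum_{j\ge0}\langle A_j(x),\theta^{\otimes j}\rangle .\tag{2}$$

Then $A_0=1$, and taking expectations shows $\mathrm EA_j(X)=0$ for $j\ge1$. Differentiate (2) in $x_i$. Since the tensors $\theta^{\otimes j}$ span the symmetric tensors, every symmetric $S$ satisfies

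$$\partial_i\langle A_j(x),S\rangle=\langle A_{j-1}(x),S(e_i,\cdot)\rangle .$$

The constant in (F4) is at most $L^2$, and $\sum_i\|S(e_i,\cdot)\|^2=\|S\|^2$. Induction on $j$ therefore gives

$$\mathrm E\langle A_j(X),S\rangle^2\le L^{2j}\|S\|^2 .$$

Next, multiply (2) by $x_i$ and take the expectation at $x=X$. The left side becomes $\partial_{\theta_i}\log\mathrm Ee^{\theta^TX}$. Comparing terms of degree $k-1$ yields $k\,U_k(e_i,\cdot)=\mathrm E[X_iA_{k-1}(X)]$. With $S=U_k(e_i,\cdot)$, the Cauchy–Schwarz inequality gives

$$k\|S\|^2=\mathrm E\big[X_i\langle A_{k-1}(X),S\rangle\big]\le L^{k-1}\|S\| .$$

Thus $\|U_k(e_i,\cdot)\|\le L^k$. Summing the squares over $i$ proves the claim. □

Although $U_k$ has $d^k$ entries, this bound contains only one factor $\sqrt d$. The next lemma produces a factor $e^L$ that outweighs it.

**Lemma III.2.** Let $Z\ge0$ be a real log-concave variable of variance one with $P(Z\le L^{-4})\ge e^{-3L}$. Let $u_k$ be its normalized cumulants. Then some $k\in\{2,\dots,L^6\}$ satisfies

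$$|u_k|\ge e^LL^{-4k}.$$

**Proof** Put $\rho=L^4$ and $n=L^6$, and suppose that the claim fails. By (F2), the mean $u_1$ lies in $[1/2,\,3L+2]$. Hence

$$|u_k|\le e^L\rho^{-k}\qquad(1\le k\le n).\tag{3}$$

Let $M(z)=\mathrm Ee^{-zZ}$, and let $p(z)=\sum_{k=1}^nu_k(-z)^k$ be the Taylor polynomial of $\log M$. We first show that $p$ approximates $\log M$ on $[0,\rho/8]$, and then obtain a contradiction from its slope at zero.

By (F2), $M$ is analytic for $\operatorname{Re}z>-1$. For $\operatorname{Re}z\ge-1/2$,

$$|M(z)|+|M'(z)|\le\mathrm E\big[(1+Z)e^{Z/2}\big]\le Ce^{0.6u_1}\le e^{2L}.$$

For $|z|\le\rho/2$, (3) gives $|p'(z)|\le4e^L/\rho\le e^L$. So the function

$$G=M'-p'M$$

is bounded by $e^{3L}$ on the disc with centre $\rho/8$ and radius $\rho/8+1/2$. It has a zero of order at least $n$ at the origin.

Translate and rescale this disc to the unit disc. The origin goes to $-x$, where $x=(1+4/\rho)^{-1}\le e^{-2/\rho}$. A point $s\in[0,\rho/8]$ goes to $-y$ with $0\le y\le x$. The Schwarz lemma, applied with multiplicity $n$, yields

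$$|G(s)|\le e^{3L}\Big(\frac{x-y}{1-xy}\Big)^n\le e^{3L}x^n\le e^{3L-2L^2}.$$

For these $s$, the hypotheses on $Z$ give $e^{-3L-1}\le M(s)\le1$. Consequently

$$|(\log M)'(s)-p'(s)|=|G(s)|/M(s)\le1/\rho .$$

Integrating from zero, we obtain $|p(s)|\le3L+2$ on $[0,\rho/8]$.

Let $q$ consist of the terms of $p$ of degree at most $L$. On the same interval, (3) gives $|p-q|\le e^L\sum_{k>L}8^{-k}\le1$, and so $|q|\le4L$. Markov's inequality for the derivative of a polynomial now shows

$$u_1=|q'(0)|\le\frac{2L^2}{\rho/8}\cdot4L=\frac{64}{L}.$$

This contradicts $u_1\ge1/2$. □

We now turn a large value of a tensor in an unknown direction into a vector correlated with that direction. The bounds do not depend on $d$.

**Lemma III.3.** Let $U\ne0$ be a symmetric tensor of order $k\ge2$, let $\|a\|=1$ and $0<\eta\le1$, and suppose $|\langle U,a^{\otimes k}\rangle|\ge\eta^k\|U\|$. Let $v=U(g_1,\dots,g_{k-1},\cdot)$ with independent standard Gaussian vectors $g_j$. Then

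$$P\Big((a^Tv)^2>\frac{\eta^2}{12k}\|v\|^2\Big)\ge\exp(-4k/\eta^2).$$

**Proof** After a rotation, $a=e_1$. Put $t=1/\eta$. Let $P'$ and $\mathrm E'$ refer to conditioning on $|e_1^Tg_j|\ge t$ for all $j$. Under $P'$, all coordinates of all the $g_j$ remain independent and symmetric.

Let $s$ be the second moment of a conditioned coordinate, and let $\varphi$ be the standard normal density. Integration by parts gives $s=1+t\varphi(t)/\int_t^\infty\varphi$, and it gives the fourth moment $3s+t^2(s-1)$. By the usual bound on the Mills ratio, $t^2\le s\le t^2+2\le3t^2$. In particular, the fourth moment is at most $3s^2$.

For a multi-index $I\in\{1,\dots,d\}^k$, let $n(I)$ be the number of its entries equal to one. Set $W=\sum_IU_I^2s^{n(I)}$. Independence and the symmetry of $U$ give

$$\mathrm E'\|v\|^2\le W,\qquad \mathrm E'v_1^2=\sum_{I:\,I_k=1}U_I^2s^{n(I)-1}=\frac1{ks}\sum_In(I)\,U_I^2s^{n(I)} .$$

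The terms of $W$ with $n(I)=0$ sum to at most $\|U\|^2$. The single term with $n(I)=k$ is at least $(s\eta^2)^k\|U\|^2\ge\|U\|^2$. So the terms with $n(I)\ge1$ make up at least half of $W$, and $\mathrm E'v_1^2\ge W/(2ks)$. It follows that

$$D=v_1^2-\frac{\|v\|^2}{4ks}\quad\text{satisfies}\quad \mathrm E'D\ge\tfrac12\mathrm E'v_1^2>0 .$$

Every real function $F$ that is linear in each of $g_1,\dots,g_j$ satisfies $\mathrm E'F^4\le3^j(\mathrm E'F^2)^2$. For $j=1$ this follows by expanding the fourth power. For $j>1$, write $F=\sum_iF_i\,e_i^Tg_j$, and put $s_1=s$ and $s_i=1$ for $i>1$. The case $j=1$, Minkowski's inequality and induction give

$$\mathrm E'F^4\le3\,\mathrm E'\Big(\sum_is_iF_i^2\Big)^2\le3\Big(\sum_is_i(\mathrm E'F_i^4)^{1/2}\Big)^2\le3^j(\mathrm E'F^2)^2 .$$

Apply this to $F=v_1$. Since $D\le v_1^2$, the Cauchy–Schwarz inequality yields

$$P'(D>0)\ge\frac{(\mathrm E'D)^2}{\mathrm E'v_1^4}\ge\frac1{4\cdot3^{k-1}} .$$

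Each of the $k-1$ conditions defining $P'$ has probability at least $2\varphi(t+1)\ge\frac34e^{-2t^2}$. Hence $P(D>0)\ge4^{-k}e^{-2kt^2}\ge e^{-4kt^2}$. Finally, $4ks\le12k/\eta^2$. □

A cut has to reduce the variance of a bounding function while retaining enough mass near its hyperplane. One quantity keeps track of both requirements. For a fixed $(L,\tau)$-bounding function $\ell$, put

$$\sigma(Q)^2=\operatorname{Var}_{\mu_Q}\ell,\qquad\beta(Q)=\mu_Q(\ell\le\tau),\qquad\Phi(Q)=\frac{\beta(Q)}{\sigma(Q)^2}.$$

**Lemma III.4.** Let $\mu$ be a log-concave law and let $\ell$ be $(L,\tau)$-bounding. Let $Q$ be convex with

$$\mu(Q)\ge\exp(-L^{22}),\qquad\Phi(Q)\ge e^{-L},\qquad\sigma(Q)>L^4\tau .$$

With probability at least $\exp(-L^{17})$, a cut of $Q$ produces a set $Q'$ with

$$\mu(Q')\ge L^{-20}\mu(Q),\qquad\Phi(Q')\ge\exp(L^{-20})\,\Phi(Q).\tag{4}$$

**Proof** An affine change of coordinates changes the whitened batch by an orthogonal map, which does not affect the distribution of the cut. We may therefore assume that $\mu_Q$ is isotropic. In this proof, $X$ has law $\mu_Q$.

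Write $Z=\ell(X)/\sigma(Q)=a^TX+b$, so that $\|a\|=1$. Then

$$P(Z\le L^{-4})\ge\beta(Q)=\Phi(Q)\sigma(Q)^2\ge e^{-L}\tau^2\ge e^{-3L}.$$

By Lemma III.2, the tensor $U_k$ of $\mu_Q$ satisfies $|\langle U_k,a^{\otimes k}\rangle|\ge e^LL^{-4k}$ for some $2\le k\le L^6$. The cut chooses this $k$ with probability at least $L^{-6}$.

Put $\zeta=\exp(-L^8/4)$. By Proposition A.1, with probability at least $1/4$ the batch is complete and

$$\|\bar x\|\le\zeta,\qquad\|\hat\Sigma^{-1/2}-I\|_{\rm op}\le\zeta,\qquad\|\hat U_k-U_k\|\le\zeta .$$

Fix such a batch. By Lemma III.1 and $e^L\ge4\sqrt d$,

$$\frac{|\langle\hat U_k,a^{\otimes k}\rangle|}{\|\hat U_k\|}\ge\frac{e^LL^{-4k}/2}{2\sqrt d\,L^k}\ge L^{-5k}.$$

Lemma III.3 with $\eta=L^{-5}$ shows that $|a^Tv|>L^{-8}\|v\|/4$ with probability at least $\exp(-4L^{16})$. Fix such a $v$. Then $Y=Y(X)$ has the form $u^TX+u_0$, with $\|u-v/\|v\|\|\le\zeta$ and $|u_0|\le2\zeta$. Hence

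$$|\operatorname{Cov}(Z,Y)|=|a^Tu|\ge L^{-8}/5,\qquad P(|Y|\ge t)\le e^{2-t/2}.$$

Put $\gamma(t)=\operatorname{Cov}(Z,\mathbf 1_{Y\ge t})$ and $\omega(t)=P(Y\ge t)$. Fubini's theorem and the Cauchy–Schwarz inequality give

$$\operatorname{Cov}(Z,Y)=\int_{\mathbb R}\gamma(t)\,\mathrm dt,\qquad\gamma(t)^2\le\omega(t)(1-\omega(t))\le e^{2-|t|/2}.$$

Therefore $\int_{-L}^L|\gamma|\ge L^{-8}/6$. Since $|\gamma|\le1$, a uniform $t\in[-L,L]$ satisfies $|\gamma(t)|\ge L^{-10}$ with probability at least $L^{-9}/12-L^{-10}\ge L^{-10}$.

Fix such a $t$, and let $Q_+$ and $Q_-$ be the two parts of $Q$. Their conditional probabilities $\omega$ and $1-\omega$ are both at least $\gamma(t)^2\ge L^{-20}$. The variance of $Z$ between the two parts is $\gamma(t)^2/(\omega(1-\omega))\ge L^{-20}$. Thus

$$\begin{aligned}
\omega\,\sigma(Q_+)^2+(1-\omega)\,\sigma(Q_-)^2&\le(1-L^{-20})\,\sigma(Q)^2,\\
\omega\,\beta(Q_+)+(1-\omega)\,\beta(Q_-)&=\beta(Q).
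\end{aligned}$$

At least one part therefore has $\Phi(Q_\pm)\ge\Phi(Q)/(1-L^{-20})$, and that part satisfies (4). Including the coin, the probability of all the required events is at least

$$L^{-6}\cdot\tfrac14\cdot\exp(-4L^{16})\cdot L^{-10}\cdot\tfrac12\ge\exp(-L^{17}).\qquad\square$$

Iterating the lemma gives the global statement about bounding hyperplanes.

**Theorem III.5.** Let $\mu$ be a log-concave law in standard position, and let $\ell$ be $(L,\tau)$-bounding. With probability at least $\exp(-L^{39})$, a trial outputs a function $\hat\ell$ with

$$\|\hat\ell-\ell\|\le L^{17}\tau .$$

**Proof** Call a cut *good* if it satisfies (4), and call $Q$ *flat* if $\sigma(Q)\le L^4\tau$. Consider the sequence of cuts without regard to the independent number $T$.

Initially $\Phi(\mathbb R^d)\ge e^{-L}$, whereas a set that is not flat has $\Phi(Q)<\tau^{-2}\le e^{2L}$. So a sequence of good cuts reaches a flat set within $3L^{21}$ steps. Up to and including that set,

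$$\mu(Q)\ge L^{-60L^{21}}\ge\exp(-L^{22}).$$

Lemma III.4 thus applies to each of these cuts, conditionally on the earlier ones being good. With probability at least $\exp(-3L^{38})$, all cuts are good until the first flat set is reached. Given this, $T$ equals the index of that set with probability $1/(3L^{21}+1)$.

Let $Q$ be this flat set and $\Sigma$ the covariance of $\mu_Q$. Apply Proposition A.1 in coordinates that make $\mu_Q$ isotropic. With probability at least $1/4$, the last batch is complete and satisfies $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$. This relation is affine invariant, so it also holds in the given coordinates.

Write $\ell(x)=a^Tx+c$, and let $\Pi$ be the orthogonal projection onto $V$. We claim that

$$\|a-\Pi a\|\le\sqrt2\,L^{16}\tau .\tag{5}$$

This is trivial if $r=d$, so let $r=L^{23}$. Suppose that all eigenvalues of $\hat\Sigma$ on $V$ are below $L^{-24}$. By Markov's inequality, $\Pi$ then maps at least half of the mass of $\mu_Q$ into a ball of squared radius $4rL^{-24}$. This ball has $r$-dimensional volume at most $(8\pi eL^{-24})^{r/2}$. Applying (F3) to the projection of the unconditioned law $\mu$, we obtain

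$$\tfrac12\exp(-L^{22})\le\big(2^{17}r\cdot8\pi eL^{-24}\big)^{r/2}=(C/L)^{r/2}\le\exp(-L^{23}),$$

which is false. Hence all eigenvalues of $\hat\Sigma$ on $V^\perp$ are at least $L^{-24}$, and

$$L^{-24}\|a-\Pi a\|^2\le a^T\hat\Sigma a\le2\sigma(Q)^2\le2L^8\tau^2 .$$

This proves (5).

Standard position gives $\|a\|\le\sqrt2$ and $|c|\le L+2+\sqrt2$. So the ball of radius $\tau$ about $(\Pi a,c)$ in $V\times\mathbb R$ lies inside the ball from which the output is chosen. It is hit with probability $(\tau/4L)^{r+1}\ge\exp(-L^{25})$. In that case (5) gives $\|\hat\ell-\ell\|\le L^{17}\tau$. The product of the probabilities above is at least $\exp(-L^{39})$. □

We come to the main result. The learner is not given $\nu$, and it sees no point outside $K$.

**Theorem III.6.** Let $m\ge1$ and $0<\epsilon,\delta\le1/2$. Let $\nu$ be a log-concave measure on $\mathbb R^d$, and let $K$ be an intersection of at most $m$ half-spaces with $0<\nu(K)<\infty$. Given independent samples from $\mu=\nu(\cdot\cap K)/\nu(K)$, the learner returns a polytope $\hat K$ such that, with probability at least $1-\delta$,

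$$\nu(K\triangle\hat K)\le\epsilon\,\nu(K).$$

The numbers of samples, of operations and of facets of $\hat K$ are bounded by (1).

**Proof** The bound (1) follows from the description in Section II, since $L\le C\log(dm/\epsilon\delta)$. We normalize $\nu(K)=1$.

In isotropic coordinates, the empirical first and second moments of $\lceil B^4\rceil$ samples have total mean squared error at most $Cd^2/B^4$, by (F2). So step 1 puts $\mu$ in standard position, except with probability $\delta/3$. Assume that it does.

Write $K=\bigcap_i\{\ell_i\ge0\}$, where each $\ell_i(X)$ has variance one. Put

$$\tau=B^{-6},\qquad\xi=B^{-3}.$$

Call $i$ *heavy* if $\ell_i$ is $(L,\tau)$-bounding, and *light* otherwise. By Theorem III.5 and the choice of $J$, except with probability $\delta/3$ every heavy $\ell_i$ is within $L^{17}\tau$ of some output. We have $L^{17}\le B$, and $\|(x,1)\|\le B^2$ on $H$. The corresponding candidate $h_i$ therefore satisfies

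$$\ell_i\le h_i\le\ell_i+2\xi\quad\text{on }H.\tag{6}$$

In particular, $h_i$ is not discarded. Hence

$$\hat K\subseteq K^*:=H\cap\bigcap_{i\text{ heavy}}\{h_i\ge0\}.$$

*Mass that is lost.* Except with probability $\delta/3$, step 3 discards every candidate with $\mu(H\cap\{h<0\})>\epsilon/(8J)$. Also $\mu(\mathbb R^d\setminus H)\le\mathrm E\|X\|^2/B^2\le(2d+1)/B^2\le\epsilon/8$. Thus

$$\nu(K\setminus\hat K)\le\epsilon/4.\tag{7}$$

*Mass that is added.* Put $t_i=2\xi$ for heavy $i$ and $t_i=B^2$ for light $i$, and define

$$F(s)=\nu\{x\in H:\ \ell_i(x)\ge-st_i\text{ for all }i\},\qquad s\in\mathbb R .$$

This function is finite, and it is log-concave by (F1). Moreover $F(0)=\mu(H)\in[1/2,1]$.

Every $\ell_i$ has nonnegative mean and a gradient of norm at most $\sqrt2$. So $\ell_i\ge-\sqrt2(\sqrt d\,B+1)\ge-B^2$ on $H$. Together with (6), this shows $\nu(K^*)\le F(1)$.

Let $\theta=B^{-8}$. For heavy $i$, (F2) gives $\mu(\ell_i<\theta t_i)\le2\xi\theta$. For light $i$ we have $\theta t_i=\tau$, so that $\mu(\ell_i<\theta t_i)<e^{-L}\le B^{-11}=\xi\theta$. Hence $F(0)-F(-\theta)\le2m\xi\theta$, and

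$$F(-\theta)/F(0)\ge1-4m\xi\theta\ge e^{-8m\xi\theta}.$$

Concavity of $\log F$ carries this information from the inside of $K$ to the outside:

$$\log F(1)-\log F(0)\le\frac{\log F(0)-\log F(-\theta)}{\theta}\le8m\xi .$$

Therefore

$$\nu(\hat K)\le\nu(K^*)\le e^{8m\xi}\le1+\epsilon/4.\tag{8}$$

By (7) and (8), $\nu(K\triangle\hat K)=\nu(\hat K)-1+2\nu(K\setminus\hat K)\le3\epsilon/4$. □

The two tasks from the introduction are special cases.

**Corollary III.7.** Let $K\subset\mathbb R^d$ be a full-dimensional polytope with at most $m$ facets. From independent uniform samples of $K$ one can compute, within the bound (1) and with probability at least $1-\delta$, a polytope $\hat K$ with $\operatorname{vol}(K\triangle\hat K)\le\epsilon\operatorname{vol}(K)$ that has $\mathcal O(dm\,\epsilon^{-1}\log(dm/\epsilon\delta))$ facets.

**Proof** Take Lebesgue measure for $\nu$ in Theorem III.6. The number of facets is reduced by the greedy selection in Appendix B. □

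**Corollary III.8.** Let $\nu$ be an unknown log-concave probability measure, and let $K$ be an intersection of at most $m$ half-spaces. From independent examples $(x,\mathbf 1_K(x))$ with $x\sim\nu$ one can compute, within the bound (1) and with probability at least $1-\delta$, an intersection of half-spaces $\hat K$ with $\nu(K\triangle\hat K)\le\epsilon$.

**Proof** Let $N$ bound the number of samples that the learner uses for failure probability $\delta/2$. Draw $\lceil2N/\epsilon\delta\rceil$ examples. Run the learner on the positive ones if there are at least $N$, and return the empty set otherwise. The empty set is acceptable if $\nu(K)\le\epsilon$. If $\nu(K)>\epsilon$, Markov's inequality for the waiting time shows that there are too few positive examples with probability at most $\delta/2$. □

In the generality of Theorem III.6 there is an obstacle to polynomial time. A *statistical query algorithm* sees $\mu$ only through expectations of $[-1,1]$-valued functions of its choice, each reported up to a given tolerance.

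**Proposition III.9.** There is a universal $c>0$ with the following property. For every $k\ge1$ there is an $\epsilon_k>0$ such that, for all large $d$, every statistical query algorithm achieving the error guarantee of Theorem III.6 with $m=1$, $\epsilon=\epsilon_k$ and $\delta=1/3$ makes at least $\exp(d^c)$ queries or uses a tolerance of at most $d^{-ck}$.

The proof is in Appendix C. The proposition does not apply to the special cases in Corollaries III.7 and III.8.

## IV. Conclusion

Bounding hyperplanes of a log-concave law can be found in quasi-polynomial time whenever non-negligible mass lies close to them. Neither a starting point nor independent components are needed. As a consequence, a polytope with polynomially many facets can be learned in quasi-polynomial time from noise-free uniform samples, or from samples of any unknown log-concave measure restricted to it.

We have not obtained polynomial time for uniform samples. By Proposition III.9, a statistical query algorithm that achieves this must use more about the data than log-concavity. Also open are noisy samples, and polytopes with a short description but exponentially many facets, such as the zonotopes that arise in ICA with many more sources than sensors.

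## Appendix

### A. Accuracy of a batch

**Proposition A.1.** Let $\mu(Q)\ge\exp(-L^{22})$, and let $\mu_Q$ be isotropic and log-concave, with normalized cumulant tensors $U_k$. With probability at least $1/4$, a batch from $Q$ is complete and the quantities

$$\|\bar x\|,\qquad\|\hat\Sigma^{-1/2}-I\|_{\rm op},\qquad\|\hat U_k-U_k\|\quad(2\le k\le L^6)$$

are all at most $\zeta=\exp(-L^8/4)$.

**Proof** The expected number of draws needed to complete the batch is at most $\lceil\exp(L^8)\rceil\exp(L^{22})$. So the batch is complete with probability at least $1/2$. Given this, its points are independent with law $\mu_Q$.

By (F2) and Hölder's inequality, a monomial of degree $j$ has expected absolute value at most $e\cdot j!$. There are at most $(d+1)^{L^6}\le\exp(2L^7)$ monomials of degree at most $L^6$, and each has second moment at most $e\,(2L^6)!\le\exp(L^7)$. Put $\kappa=\exp(-L^8/3)$. By Chebyshev's inequality, all their empirical means are within $\kappa$ of their expectations, except with probability $\exp(3L^7-L^8/3)\le1/2$.

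On this event, $\|\bar x\|\le d\kappa$ and $\|\hat\Sigma-I\|_{\rm op}\le2d\kappa$. Hence also $\|\hat\Sigma^{-1/2}-I\|_{\rm op}\le2d\kappa\le\zeta$.

By the moment-cumulant formula, an entry of $U_k$ is a sum over the at most $k^k$ partitions of $\{1,\dots,k\}$. Each summand is a product of moments of total degree $k$, with a coefficient of modulus at most one. True and empirical moments of degree $j$ have modulus at most $3\cdot j!$. Replacing the factors one at a time therefore changes a product by at most $k\,3^kk!\,\kappa$. The tensor $\tilde U_k$ of the unwhitened batch thus satisfies

$$\|\tilde U_k-U_k\|\le d^{k/2}k^{k+1}3^kk!\,\kappa\le\exp(L^7)\,\kappa .$$

Cumulants of order at least two are translation invariant, so $\hat U_k=(\hat\Sigma^{-1/2})^{\otimes k}\tilde U_k$. By Lemma III.1,

$$\|\hat U_k-\tilde U_k\|\le\big((1+2d\kappa)^k-1\big)\big(\sqrt d\,L^k+1\big)\le\exp(L^7)\,\kappa .$$

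The sum of the two errors is below $\zeta$. □

### B. Reducing the number of facets

Let $\nu$ be Lebesgue measure, normalized by $\nu(K)=1$, and suppose that the events in the proof of Theorem III.6 hold. Start with $R=H$ and repeat the following step. For every remaining candidate $h$, estimate the fraction of the volume of $R$ on which $h<0$, to within $\epsilon/(10m)$. If some estimate is at least $3\epsilon/(10m)$, intersect $R$ with one such half-space $\{h\ge0\}$. Otherwise stop.

Throughout, $\hat K\subseteq R\subseteq H$. By (7) and (F3), $\operatorname{vol}(R)\ge\frac12(2^{17}d)^{-d/2}$, while $\operatorname{vol}(H)=(2B)^d$. Every step removes at least a fraction $\epsilon/(5m)$ of the volume. So there are $\mathcal O(dm\,\epsilon^{-1}\log B)$ steps, and we impose this as a limit.

Nearly uniform points of the explicit polytope $R$ can be generated in polynomial time [17] [18]. By Hoeffding's inequality, all the estimates can therefore be obtained within the bound (1), with total failure probability at most $\delta$.

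At the end, each candidate cuts off at most a fraction $2\epsilon/(5m)$ of $R$. The set $K^*$ is defined within $H$ by at most $m$ candidates, so (8) gives

$$(1-2\epsilon/5)\,\nu(R)\le\nu(K^*)\le1+\epsilon/4 .$$

Hence $\nu(R)\le1+\epsilon$, and (7) yields $\nu(K\triangle R)\le3\epsilon/2$. Running everything with $\epsilon/2$ and $\delta/2$, and returning $R$, proves Corollary III.7.

### C. Proof of Proposition III.9

We use the following result of [19]; see also [20, Chapter 8]. Let $f$ be a probability density on $\mathbb R$ that has the same first $k$ moments as the standard normal density $\varphi$, and finite $\chi^2$-divergence from it. For a unit vector $w$, let $\mu_w$ have marginal density $f$ along $w$ and an independent standard Gaussian component on $w^\perp$. There is a universal $c>0$ such that, for all $d$ large enough in terms of $k$ and $f$, a statistical query algorithm that distinguishes the standard Gaussian measure $\gamma_d$ from all the $\mu_w$, with probability $2/3$, needs $\exp(d^c)$ queries or a tolerance of at most $d^{-ck}$.

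The monomials are linearly independent on $(-1,1)$. So there are smooth functions $\psi_0,\dots,\psi_k$ with compact support in $(-1,1)$ such that $\int x^i\psi_j(x)\,\mathrm dx=\mathbf 1_{i=j}$ for $0\le i,j\le k$. For $b>1$, put

$$f_b=\varphi+\sum_{j=0}^k\psi_j\int_b^\infty x^j\varphi(x)\,\mathrm dx .$$

As $b\to\infty$, the perturbation tends to zero uniformly, together with its first two derivatives. Fix $b$ so large that $f_b$ is positive and log-concave. Then $f=f_b\mathbf 1_{(-\infty,b]}$ is a probability density with the same first $k$ moments as $\varphi$, and $f/\varphi$ is bounded.

Let $\nu_w$ be the product of the density $f_b$ along $w$ and the standard Gaussian measure on $w^\perp$, and let $K_w=\{x:w^Tx\le b\}$. Then $\nu_w$ is log-concave, its restriction to $K_w$ is $\mu_w$, and it agrees with $\gamma_d$ outside $K_w$.

Put $\vartheta=\int_b^\infty\varphi$ and $\epsilon_k=\vartheta/4$. On input $\mu_w$, a successful learner returns a set with $\gamma_d(\hat K\setminus K_w)\le\vartheta/4$, and hence $\gamma_d(\hat K)\le1-3\vartheta/4$. On input $\gamma_d$, which is the case $\nu=\gamma_d$ and $K=\mathbb R^d$, it returns a set with $\gamma_d(\hat K)\ge1-\vartheta/4$. So the value $\gamma_d(\hat K)$ distinguishes the two cases without further queries, and the cited bound applies. □
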